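# MARBLE with a Miscalibrated Simulator: Sharp Limits on Learning Whittle Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restless bandit driven by a latent Markov environment, synchronous Q-learning with Whittle indices (QWI) learns the indices of the environment-averaged arm. The known guarantee assumes Markov-Averaged Indexability (MAI) and an exactly calibrated simulator. We determine how far it extends to a simulator with error $\varepsilon$. Under MAI alone, for any discount factor $\gamma>1/2$, an exponentially small error can move an index by a constant, at every regime frequency. We then prove that an index is badly conditioned only near a non-indexable arm. If the averaged arm has indexability margin $\rho$ and $H=1/(1-\gamma)$, the limiting error of QWI is at most $\gamma H\varepsilon\,(2H+K/(\rho-\varepsilon))$, with $K\sim\sqrt{2H}$, for any number of states. Both leading constants are sharp. In particular, for small margins and long horizons, no learner improves on the amplification factor $\sqrt2\,H^{3/2}/\rho$.

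## I. Introduction

Restless Multi-Armed Bandits (RMABs) model the repeated allocation of a scarce resource among evolving projects. The standard heuristic ranks arms by their Whittle indices [1], and it is asymptotically optimal under additional conditions [2]. When the dynamics are unknown, the indices can be learned by two-timescale Q-learning [3], [4], [5].

Amiri, Avrachenkov, El Mimouni, and Magnússon [6] introduced MARBLE, in which an unobserved Markov chain modulates the arms. Their convergence theorem for synchronous QWI assumes MAI and a simulator that reproduces the averaged transition kernel. They leave the erroneously calibrated simulator as an open problem. The question matters because the averaged kernel depends on the frequencies of regimes that are never observed.

For value functions, model error is controlled by the simulation lemma [7]. An index, however, is a ratio whose denominator is the marginal work of Niño-Mora [8], and indexability does not keep this denominator away from zero. Earlier work shows that every arm is indexable for $\gamma<1/2$ [9], differentiates indices with respect to the kernel [10], and proves instance-dependent guarantees for indices of an estimated model [11]. To our knowledge, no sharp bound on index error that is uniform over arms was known for $\gamma>1/2$.

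We first show that MAI alone allows an index to oscillate exponentially often as the regime frequency varies (Theorem IV.1). The construction borrows the iterated tent map from depth lower bounds for neural networks [12]. We then bound the sensitivity of an index by the reciprocal distance to non-indexability (Theorem IV.2), in the spirit of the condition number theorems of numerical analysis [13]. Finally, we give a matching lower bound for all learners (Theorem IV.3) and examples showing that the hypotheses are needed.

## II. Preliminaries

### A. The single-arm problem

An arm $(p,r)$ has a finite state set $\mathcal S$ and actions $0$ (passive) and $1$ (active). Put $H=1/(1-\gamma)$, $b(s,a)=1-a$, and $(pv)(s,a)=\sum_{s'}p(s'|s,a)v(s')$. For a subsidy $\lambda$,
$$Q_\lambda=r+\lambda b+\gamma pV_\lambda,\qquad V_\lambda(s)=\max_aQ_\lambda(s,a).$$
The action gap is $f_\lambda(z)=Q_\lambda(z,1)-Q_\lambda(z,0)$. The arm is *indexable* if $\{z:f_\lambda(z)\le0\}$ is nondecreasing in $\lambda$. The Whittle index of $z$ is then the smallest zero of $f_\lambda(z)$.

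Let $\|p-p'\|$ be the largest total variation distance between corresponding rows. Then $|(p-p')v|\le\|p-p'\|\operatorname{span}v$, where $\operatorname{span}v=\max v-\min v$.

Each $V_\lambda(s)$ is piecewise affine in $\lambda$, with slopes in $[0,H]$. If $0\le r\le1$, comparison with the two constant policies gives $H\lambda^+\le V_\lambda\le H\lambda^++H$. Hence
$$\operatorname{span}V_\lambda\le H,\qquad |f_\lambda(z)+\lambda|\le H.\tag{1}$$

### B. Synchronous QWI

In MARBLE, regime $e$ has a kernel $p_e$ and rewards $r_e$.

**Assumption II.1.** The latent chain $E_k$ is finite, irreducible, and aperiodic, with stationary law $\mu$, and $0\le r_e\le1$.

The *averaged arm* is $(p,r)=\sum_e\mu(e)(p_e,r_e)$. MAI means that it is indexable, and we denote its indices by $\lambda_\star(z)$. For a reference state $z$, QWI draws a fresh $S'\sim\hat p(\cdot|s,a)$ from the simulator for every pair $(s,a)$ and sets
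$$\begin{aligned}
Q_{k+1}(s,a)&=(1-\alpha_k)Q_k(s,a)+\alpha_k\big(r_{E_k}(s,a)+\lambda_kb(s,a)+\gamma V_k(S')\big),\\
\lambda_{k+1}&=\lambda_k+\beta_k\big(Q_{k+1}(z,1)-Q_{k+1}(z,0)\big),
\end{aligned}$$
where $V_k=\max_aQ_k(\cdot,a)$.

**Assumption II.2.** The deterministic stepsizes $\alpha_k,\beta_k\in[0,1]$ are square summable but not summable, and $\beta_k=o(\alpha_k)$.

Both assumptions are in force throughout. The next lemma is the standard two-timescale argument [14], [6]. We include a proof that covers correlated rewards and nonmonotone gaps.

**Lemma II.3.** If the gap of $(\hat p,r)$ at $z$ has a unique zero $\hat\lambda(z)$, then $\lambda_k\to\hat\lambda(z)$ almost surely.

*Proof.* Starting from zero, define
$$\ell_{k+1}=(1-\alpha_k)\ell_k+\alpha_k\lambda_k,\qquad m_{k+1}=(1-\alpha_k)m_k+\alpha_k\gamma(\ell_k^++m_k).$$
By induction, $\|Q_k-\ell_kb-m_k\|_\infty\le C:=\max(\|Q_0\|_\infty,H)$. With $u_k=\lambda_k-\ell_k$, the gap $g_k$ used in the index update therefore satisfies
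$$|g_k+\lambda_k-(1-\alpha_k)u_k|\le2C,\qquad u_{k+1}=(1-\alpha_k)u_k+\beta_kg_k.$$
Once $\beta_k\le\alpha_k/4$, every box $\{|\lambda|\le2B,\ |u|\le B\}$ with $B\ge2C$ is invariant. So the iterates are bounded.

Let $\xi_k=r_{E_k}-r+\gamma(V_k(S')-\hat pV_k)$. Its second part is a bounded martingale difference. For the first part, put $U_k=\sum_{j\ge k}\alpha_j\mathbb E[r_{E_j}-r\mid E_k]$. Geometric mixing bounds $U_k$ by a deterministic square summable sequence, and
$$\alpha_k(r_{E_k}-r)=U_k-U_{k+1}+\big(U_{k+1}-\mathbb E[U_{k+1}\mid E_k]\big).$$
Thus $\sum\alpha_k\xi_k$ converges almost surely, and $W_{k+1}=(1-\alpha_k)W_k+\alpha_k\xi_k$ tends to zero.

Let hats refer to the arm $(\hat p,r)$. By contraction, $e_k=\|Q_k-W_k-\hat Q_{\lambda_k}\|_\infty$ obeys $e_{k+1}\le(1-\alpha_k/H)e_k+o(\alpha_k)$, so $e_k\to0$. Hence $\lambda_{k+1}=\lambda_k+\beta_k(\hat f_{\lambda_k}(z)+o(1))$. By (1), the continuous drift is positive to the left of its zero and negative to the right. Since $\beta_k\to0$ and $\sum\beta_k=\infty$, the claim follows. ∎

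## III. Miscalibrated MARBLE: Model and Flow Representation

The calibration error is $\|\hat p-p\|$. A *learner* is any procedure that estimates $\lambda_\star(z)$ from the revealed rewards and the simulator. It may even know $\hat p$ exactly. With two regimes, $p_\theta$ denotes the averaged kernel when the first regime has frequency $\theta$.

**Definition III.1 (Indexability margin).** An arm $(p,r)$ has *margin* $\rho>0$ if every arm $(p',r')$ on the same states with $\|p'-p\|\le\rho$ and $\|r'-r\|_\infty\le H\rho$ is indexable. Here $r'$ need not lie in $[0,1]$.

By (1), the two tolerances have comparable effects on a Bellman update.

Fix $z$. A *rule* $\pi$ assigns an action to each $s\ne z$. It is *optimal at* $\lambda$ if these actions maximize $Q_\lambda$. The real line is covered by finitely many closed intervals, on each of which a single rule is optimal.

The *rows* of $\pi$ are the pairs $(s,\pi(s))$ together with $(z,0)$ and $(z,1)$. A function of the state is also regarded as a function of the row. For a vector $D$ on the rows, with state marginal $d$, consider the flow equation
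$$d(s')=\gamma\sum_{(s,a)}D(s,a)\,p(s'|s,a),\qquad s'\in\mathcal S.\tag{2}$$

**Lemma III.2.**

(a) Equation (2) has a unique solution with $\|D\|_1=2$ and $D(z,0)>0$. It is Lipschitz in $p$. Its positive and negative parts $D^\pm$ are probability vectors, and
$$\eta:=\min\{D(z,0),-D(z,1)\}\ge1/H.$$

(b) If $\pi$ is optimal at $\lambda$, then $\operatorname{sign}f_\lambda(z)=-\operatorname{sign}\langle D,r+\lambda b\rangle$.

(c) For vectors $u,v$ on the rows, let $R=\langle D,u\rangle/\langle D,v\rangle$. There is $G:\mathcal S\to\mathbb R$ with $G=u-Rv+\gamma pG$ on all rows. If $D',R'$ correspond to another kernel $p'$, and both denominators are nonzero, then
$$R'-R=\gamma\,\frac{\langle D',(p'-p)G\rangle}{\langle D',v\rangle}.\tag{3}$$

*Proof.* (a) There is one more unknown than there are equations, so a nonzero solution exists. Any such solution has $\|d\|_1\le\gamma\|D\|_1$, which forces its two entries at $z$ to be nonzero and of opposite signs. The solution space is therefore a line. Cramer's rule and compactness give Lipschitz dependence on $p$. Summing (2) gives $\sum D=0$. Finally, $2-2\eta=\|d\|_1\le2\gamma$.

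(b) Equation (2) says that $\langle D,G-\gamma pG\rangle=0$ for every $G$. Taking $G=V_\lambda$,
$$\langle D,r+\lambda b\rangle=\langle D,Q_\lambda-V_\lambda\rangle=-D(z,0)f_\lambda(z)^+-D(z,1)f_\lambda(z)^-.$$

(c) By (a), the range of $G\mapsto G-\gamma pG$ is $D^\perp$, which contains $u-Rv$. Expanding $\langle D',G-\gamma p'G\rangle=0$ gives (3). ∎

We call $\omega=\omega(p,\pi)=\langle D,b\rangle/2$ the *normalized marginal work*. Part (b) has two consequences.

- **(F1)** If $\omega\ge0$ for every rule that is optimal at some $\lambda$, then $\operatorname{sign}f_\lambda(z)$ is nonincreasing in $\lambda$. An arm is indexable if this sign is nonincreasing at every state.
- **(F2)** If $\omega>0$ for every rule that is optimal at a zero of $f_\lambda(z)$, then every zero is a strict downward crossing. The zero is therefore unique.

## IV. Main Results

Our first result shows that MAI gives no useful protection against miscalibration. The failure occurs at every regime frequency, even when both the true and the simulated arm are indexable.

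**Theorem IV.1.** Let $\gamma>1/2$, $m\ge1$, and $T(x)=|2x-1|$. There is a two-regime arm with $2m+5$ states and regime-independent rewards that satisfies MAI for every $\theta$. At one state $z$, its gap has the unique zero
$$\lambda_\theta(z)=T^{\circ m}(\theta)-1.$$
Consequently, given any simulator $p_{\hat\theta}$, every learner has worst-case expected error at least $1/2$ over the frequencies with $|\theta-\hat\theta|\le2^{-m}$.

*Proof sketch.* We build states whose two actions collect the same total subsidy. Such states compute maxima independently of $\lambda$, and two of them apply $T$ once.

*Proof.* Put $\theta_0=1/(\gamma H)$, $c=\min\{2\gamma-1,1/3\}$, and $a_i=(c/4)^i$. Note that $\theta_0+c/\gamma\le1$.

Take absorbing states $y,o,u$ with (passive, active) rewards $(1,0)$, $(0,0)$, $(1,1)$. All unassigned transition probability goes to $o$. State $x_0$ has zero rewards and, in the first regime only, moves to $u$ with probability $\theta_0$ under either action. With $x_0'=o$, we have $V_\lambda(x_0)-V_\lambda(x_0')=\theta$.

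A *gate* $[A,B,\varrho]$, where $A,B$ are states or distributions, is a state with the following actions.

- The passive action earns $1$ and moves to $A$ with probability $c/\gamma$.
- The active action earns $\varrho$, moves to $B$ with probability $c/\gamma$, and moves to $y$ with probability $\theta_0$.

For $\lambda\in[-1,0]$, we have $V_\lambda(o)=0$ and $V_\lambda(y)=H(1+\lambda)$. The two Q-values of a gate are then
$$1+\lambda+cV_\lambda(A)\qquad\text{and}\qquad1+\lambda+\varrho+cV_\lambda(B).$$
Let $U_i$ be uniform on $\{x_i,x_i'\}$, and for $0\le i<m$ define
$$x_{i+1}=[x_i,x_i',ca_i/2],\qquad x_{i+1}'=[U_i,U_i,ca_i/4].$$
The identity $\max(v,v')-(v+v')/2=|v-v'|/2$ gives, by induction,
$$V_\lambda(x_i)-V_\lambda(x_i')=a_iT^{\circ i}(\theta),\qquad\lambda\in[-1,0].$$
In particular, these gates have constant gaps on $[-1,0]$.

Let $z=[x_m',x_m,0]$, with its probability of moving to $y$ reduced to $(1-ca_m)\theta_0$. On $[-1,0]$,
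$$f_\lambda(z)=ca_m\big(T^{\circ m}(\theta)-1-\lambda\big).$$

For $\lambda<-1$, the values of $y,o,u,x_0$ have slope $0$, and by induction those of all gates have slopes in $[0,1/(1-c)]$. For $\lambda>0$, the same holds for $H$ minus the slopes. So outside $[-1,0]$, the gap of every gate has slope at most $-1+c/(1-c)<0$. The other four gaps have slope $-1$. This proves MAI and the formula for $\lambda_\theta(z)$.

The map $T^{\circ m}$ sends the interior of each dyadic interval of length $2^{-m}$ onto $(0,1)$. The learner's data do not depend on $\theta$, which proves the last claim. ∎

We next show that an indexability margin restores a Lipschitz bound, with no dependence on the number of states. For $\gamma>1/2$, put
$$K=\sqrt{2H}+\frac{44}{2\gamma-1}.$$

**Theorem IV.2.** Let $\gamma>1/2$. Assume that the averaged arm has margin $\rho$ and that $\|\hat p-p\|\le\varepsilon<\rho$. Then, for every $z$, QWI converges almost surely to a limit $\hat\lambda(z)$ with
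$$|\hat\lambda(z)-\lambda_\star(z)|\le\gamma H\varepsilon\Big(2H+\frac K{\rho-\varepsilon}\Big).\tag{4}$$
For $\gamma<1/2$, the same holds for every arm and every $\varepsilon$, with $2/(1-2\gamma)$ in place of the parenthesis.

*Proof sketch.* By (3), the sensitivity of an index is at most $\gamma H/\omega$. We show that a small $\omega$ can always be decreased at rate about $1/K$ by redirecting transitions. A negative $\omega$ yields a non-indexable arm, so the margin bounds $\omega$ from below. The rate comes from a trade-off. If the flows $D^+$ and $D^-$ merge quickly, we gain by separating them where they merge. If they merge slowly, we gain along the way.

*Proof.* Let $\gamma>1/2$ until the last paragraph.

*a) A descent direction.* Consider any kernel $p$ and rule with $0\le\omega<1/(2H)$. Put $\chi=1-2H\omega\in(0,1]$ and $\varsigma=\operatorname{sign}D$. Lemma III.2(c), with $u=b$ and $v=\varsigma$, gives
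$$G=b-\omega\varsigma+\gamma pG\quad\text{on all rows}.\tag{5}$$
Let $\ell=G-\min G$, $h=\max G-G$, and $\sigma=\operatorname{span}G$.

Define $p^t$ by mixing each row with $D>0$, with weight $t$, with a jump to a minimizer of $G$. For rows with $D<0$, use a maximizer instead. Then $\|p^t-p\|\le t$, and (3) gives
$$\frac{\langle D^t,b\rangle}{\langle D^t,\varsigma\rangle}=\omega-\frac{tS}2+o(t),\qquad S:=\gamma\langle D^+,p\ell\rangle+\gamma\langle D^-,ph\rangle.\tag{6}$$
In steps b) to d) we prove
$$S\ge2\chi/K.\tag{7}$$

*b) Linear estimates.* Let $A=D^-(\text{active rows})-\eta$ and $B=D^-(\text{passive rows})$. Both are nonnegative, and $A+B+\eta=1$.

Exchanging the names of the actions replaces $(D,G)$ by $(-D,H-G)$. This preserves $\omega,\eta,S$ and exchanges $A$ with $D^+(\text{passive rows})-\eta=B+2\omega-\eta$. We may assume that $A$ is the larger of these two numbers. Then
$$B\le A+\eta,\qquad A\ge\tfrac12-\eta.\tag{8}$$

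The two rows at $z$ in (5) give $\gamma\sigma\ge1-2\omega>\gamma$, so $\sigma\ge1$. Also, (5) gives $\min G\ge-H\omega$. Therefore
$$g:=\frac{\max G}H-\omega\ge\frac{\sigma-2H\omega}H\ge\frac{\chi\sigma}H.\tag{9}$$

By (2), there is a measure $\nu\ge0$ on $\mathcal S$ with $\gamma D^\pm p=d^\pm+\nu$. Since $d^\pm$ have mass $1-\eta$, the mass of $\nu$ is $\eta-1/H$. Writing $X=\langle d^-,h\rangle$ and using $\ell+h=\sigma$,
$$S=\langle d^+,\ell\rangle+X+\sigma(\eta-1/H)\ge X+\eta-1/H.\tag{10}$$

On rows with $D<0$, equation (5) reads
$$h-\gamma ph=g-b.\tag{11}$$
Thus $h\ge g$ on the active ones, and $\gamma ph\ge1-g$ on the passive ones. The measure $d^-$ is the state marginal of $D^-$ after mass $\eta$ is removed from $(z,1)$. Hence
$$X\ge gA,\qquad S\ge(1-g)B.\tag{12}$$

*c) A quadratic estimate.* We claim that
$$X\ge\frac{\chi A^2}{2(1+\eta H)}.\tag{13}$$
Assume $A>0$ and let $\tau=\chi A/(1+\eta H)\le1$. Define the concave function $\varphi(x)=x-x^2/(2\tau)$ on $[0,\tau]$, with $\varphi(x)=\tau/2$ for $x\ge\tau$. Put $\psi=\varphi(h)-\tau h/2$.

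Since $0\le h\le\sigma$, concavity gives $-\tau(\sigma-1)/2\le\psi\le\tau/2$. Consequently,
$$\langle D^-,\psi-\gamma p\psi\rangle=\eta\psi(z)-\langle\nu,\psi\rangle\le\tau\eta\sigma/2.\tag{14}$$

On an active row with $D<0$, Jensen's inequality, $\varphi(0)=0$, and (11) give $\gamma p\varphi(h)\le\varphi(\gamma ph)=\varphi(h-g)$. Hence
$$\psi-\gamma p\psi\ge g(1-h/\tau)^+-\tau g/2.$$
On a passive row with $D<0$, the bound $0\le\varphi\le\tau/2$ and (11) give
$$\psi-\gamma p\psi\ge-\tau/2-\tau(g-1)/2=-\tau g/2.$$
The left side of (14) is therefore at least $g(A-X/\tau-\tau/2)$. Using $\sigma\le gH/\chi$ from (9), we obtain
$$X\ge\tau A-\frac{\tau^2(1+\eta H)}{2\chi}=\frac{\tau A}2,$$
which is (13).

*d) Proof of (7).* Let $S'=S/\chi\ge S$. By (8)–(10), (12), and $\eta\ge1/H$,
$$S'\ge\frac{1/2-\eta}H+\eta-\frac1H\ge\frac{2\gamma-1}{2H}.$$
For $H\le8$, this gives $2/S'\le32/(2\gamma-1)\le K$.

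For $H>8$, put $x=\sqrt{2/H}<1/2$. By (10), (13), and the arithmetic–geometric mean inequality,
$$S'\ge\frac{A^2}{2(1+\eta H)}+\frac{1+\eta H}H-\frac2H\ge Ax-x^2.$$
By (10), $\eta\le S+1/H$. If $g\le1/2$, then (12) gives $B\le2S$. Otherwise (10) and (12) give $A\le2S$, and (8) gives $B\le3S+1/H$. In both cases $A=1-B-\eta\ge1-4S'-x^2$. Therefore
$$\frac2{S'}\le\frac2x\cdot\frac{1+4x}{1-x-x^2}\le\frac2x(1+22x)=\sqrt{2H}+44\le K.$$

*e) The margin bounds the marginal work.* Let $(p,r)$ have margin $\rho$ and rewards in $[0,1]$. Suppose $f_\lambda(z)=0$ and $\pi$ is optimal at $\lambda$. We show that
$$\omega_0:=\omega(p,\pi)\ge\frac1{2H+K/\rho}.\tag{15}$$

First, $\omega(p',\pi)\ge0$ whenever $\|p'-p\|\le\rho$. To see this, set
$$r'=r+\gamma(p-p')V_\lambda-\rho\,\mathbf 1\{(s,a)\text{ is not a row of }\pi\}.$$
By (1), $\|r'-r\|_\infty\le\gamma H\rho+\rho=H\rho$, so $(p',r')$ is indexable. At subsidy $\lambda$, this arm still has value $V_\lambda$ and zero gap at $z$. The rule $\pi$ is now strictly optimal, so it remains optimal at slightly larger subsidies. If $\omega(p',\pi)<0$, Lemma III.2(b) makes the gap positive there, contradicting indexability.

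Now suppose (15) fails. Then we can choose $\kappa$ with $\omega_0/\rho<\kappa<(1-2H\omega_0)/K$. As in Ekeland's principle [15], let $p^*$ minimize
$$\omega(p',\pi)+\kappa\|p'-p\|\qquad\text{over }\|p'-p\|\le\rho.$$
Then $0\le\omega(p^*,\pi)\le\omega_0$ and $\|p^*-p\|\le\omega_0/\kappa<\rho$.

Apply step a) at $p^*$. For small $t$, the kernel $p^t$ stays in the ball, so $\langle D^t,b\rangle\ge0$. Since $0<\langle D^t,\varsigma\rangle\le2$, the ratio in (6) is at least $\omega(p^t,\pi)$. By (7), $S/2>\kappa$. The objective is therefore strictly smaller at $p^t$ than at $p^*$, a contradiction.

*f) From marginal work to index error.* For $t\in[0,1]$, the arm with kernel $(1-t)p+t\hat p$ and rewards $r$ has margin $\rho-\varepsilon$. Let $L=2H+K/(\rho-\varepsilon)$. By (15) and (F2), its gap has a unique zero $\lambda(t)$, and every rule optimal there has $\omega\ge1/L$.

The function $\lambda(t)$ is bounded by (1) and has a closed graph, so it is continuous. Hence, for $t'$ close to $t$, any rule optimal at $(t',\lambda(t'))$ is also optimal at $(t,\lambda(t))$. Apply (3) to this rule with $u=-r$, $v=b$, and $G=-V_{\lambda(t)}$. Together with (1), it gives
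$$|\lambda(t')-\lambda(t)|\le\gamma H\varepsilon L\,|t'-t|.$$
This holds around every $t$, so $|\lambda(1)-\lambda(0)|\le\gamma H\varepsilon L$. Lemma II.3 now proves (4).

Finally, for any $\gamma$, every rule satisfies
$$2\omega\ge\eta-(1-\eta)\ge1-2\gamma.\tag{16}$$
For $\gamma<1/2$, step f) therefore applies with $L=2/(1-2\gamma)$. ∎

The following construction shows that the leading constant of $K$ cannot be reduced by any algorithm.

**Theorem IV.3.** There is a function $k(\gamma)$, with $k(\gamma)/\sqrt{2H}\to1$ as $\gamma\to1$, for which the following holds. Fix $\gamma$ sufficiently close to $1$. For all sufficiently small $\rho$, there is a two-regime arm with regime-independent rewards whose averaged arm has margin $\rho$ for every $\theta$. It satisfies $\|p_\theta-p_{\theta'}\|=\rho^2|\theta-\theta'|$ and, uniformly in $\theta,\theta'$ as $\rho\to0$,
$$|\lambda_\theta(z)-\lambda_{\theta'}(z)|=\gamma H\|p_\theta-p_{\theta'}\|\,\frac{k(\gamma)+o(1)}\rho.\tag{17}$$
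Given the simulator $p_{1/2}$ and an error bound $\varepsilon<\rho^2/2$, every learner has worst-case expected error at least $\gamma H\varepsilon\,(k(\gamma)+o(1))/\rho$.

*Proof sketch.* Activating $z$ postpones one unit of passive time by about $\sqrt{2H}$ steps. Simulator error accumulates over all these steps. The marginal work, however, can be decreased only at a rate of about $2$.

*Proof.*

*a) Construction.* Put $m=\lceil\sqrt{2H}\rceil$ and
$$J=\gamma^{1-m}+\sum_{i=0}^{m-1}(\gamma^{-i}-1),\qquad k(\gamma)=\frac2J\Big(1+\sum_{i=0}^{m-1}\gamma^i\Big).$$
As $\gamma\to1$, we have $m/H\to0$ and $m^2/(2H)\to1$. Hence $J\to2$ and $k(\gamma)\sim\sqrt{2H}$. From now on $\gamma$ is fixed, and implicit constants may depend on it.

Let $w=J\rho(1+\sqrt\rho)$, and define $q$ by $\gamma^m/(1-\gamma q)=1-w$. Then $q\in(0,1)$ for $\gamma$ near $1$ and small $\rho$.

The states are $z=x_0,x_1,\dots,x_m=y$ and three absorbing states $o,u_+,u_-$. A base kernel $p$ is defined as follows.

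- State $z$ moves to $o$ when passive and to $x_1$ when active.
- For $0<i<m$, state $x_i$ moves to $x_{i+1}$ under either action.
- Under either action, $y$ stays with probability $q$ and otherwise moves to $o$.

The (passive, active) rewards are $(1,w/3)$ at $z$, $(1,0)$ at $y$, $(1/3,0)$ at $o$, $(1,1)$ at $u_+$, and $(0,0)$ elsewhere.

Thus $y$ has index $-1$, $o$ has index $-1/3$, and every other $s\ne z$ has index $0$. On $[-1,-1/3]$, the rule $\pi$ that is passive only at $y$ is optimal, and $f_\lambda(z)=-w(\lambda+2/3)$.

Rescale the flow of $\pi$ to $\tilde D=D/D(z,0)$. Its nonzero entries are
$$\tilde D(z,0)=1,\quad\tilde D(o,1)=\sum_{i<m}\gamma^i-w,\quad\tilde D(x_i,1)=-\gamma^i\ \ (i<m),\quad\tilde D(y,0)=w-1.$$
In particular, $\langle\tilde D,b\rangle=w$.

In the first regime, mix each positive row with a jump to $u_+$ and each negative row with a jump to $u_-$, with weight $\rho^2$. In the second regime, exchange the two targets. Then $\|p_\theta-p\|\le\rho^2$ and $\|p_\theta-p_{\theta'}\|=\rho^2|\theta-\theta'|$.

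*b) Margin.* It suffices to show that $(p',r')$ is indexable whenever $\|p'-p\|\le t:=\rho+\rho^2$ and $\|r'-r\|_\infty\le H\rho$.

For $s\ne z$, the two transition rows differ by at most $2t$. The gap thus has slope at most $-1+2\gamma Ht<0$, and its zero moves by $O(\rho)$. So every optimal rule is all-active, or equals $\pi$, or is passive at both $y$ and $o$. We check (F1) at $z$ in each case.

For the all-active rule, $2\omega=D(z,0)>0$. For a rule passive at $y$ and $o$, the base flow $D^+$ is carried by passive rows. Hence $2\omega\ge\eta\ge1/H$ at $p$, and $\omega>0$ at $p'$ for small $\rho$.

For $\pi$, apply (3) with $u=b$ and $v=\mathbf 1_{(z,0)}$. Here $G(x_i)=(1-w)\gamma^{-i}$, and $G=0$ on the absorbing states. Since $\tilde D'=\tilde D+O(t)$,
$$\langle\tilde D',b\rangle=w+\gamma\langle\tilde D,(p'-p)G\rangle+O(t^2).\tag{18}$$
The positive rows already lead to a minimizer of $G$, so they contribute nonnegatively to the middle term. Row $(x_i,1)$ contributes at least $-t(\gamma^{i+1-m}-1)$, and row $(y,0)$ at least $-t\gamma^{1-m}$. Hence
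$$\langle\tilde D',b\rangle\ge w-Jt-O(t^2)=J\rho^{3/2}-O(\rho^2)>0.$$

*c) Sensitivity.* By (18), $\langle\tilde D_\theta,b\rangle=w+O(\rho^2)=J\rho(1+o(1))$. By (3),
$$-\langle\tilde D_\theta,r\rangle/\langle\tilde D_\theta,b\rangle=-2/3+O(\rho).$$
The rule $\pi$ is optimal at this subsidy, so it is the index $\lambda_\theta(z)$.

For every $\lambda$, we have $V_\lambda(u_+)-V_\lambda(u_-)=H$. Hence $(p_{\theta'}-p_\theta)V_\lambda=(\theta'-\theta)\rho^2H\operatorname{sign}\tilde D$ on the rows of $\pi$. Applying (3) once more,
$$|\lambda_{\theta'}(z)-\lambda_\theta(z)|=\gamma H\|p_{\theta'}-p_\theta\|\,\frac{\|\tilde D\|_1+o(1)}{J\rho(1+o(1))}.$$
Since $\|\tilde D\|_1\to Jk(\gamma)$, this is (17).

The frequencies $1/2\pm\varepsilon/\rho^2$ both have calibration error $\varepsilon$ and give the learner identical data. For one of them, its expected error is at least half the distance between the two indices. ∎

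## V. Examples

Three small examples show that the remaining features of Theorem IV.2 are needed.

*a) The term $2H$ is sharp.* In a two-state arm, $2\omega$ equals $D(z,0)$ or $-D(z,1)$, so it is positive. By (F1), such an arm has every margin.

Let $z$ pay $0$ and $y$ pay $1$ under both actions. Let $(z,1)$ lead to $y$ with probability $\varepsilon$, and let all other pairs lead to $y$ with probability $1-\varepsilon$. The index of $z$ is $-\gamma'/(1-\gamma')$, where $\gamma'=\gamma(1-2\varepsilon)$. Its derivative at $\varepsilon=0$ is $2\gamma H^2$, which matches (4) as $\rho\to\infty$.

*b) Robustness to transitions alone is not enough.* Let $\gamma>1/2$. Take absorbing states $y,o$ with rewards $(1,1/2)$ and $(0,0)$, and a state $z$ with rewards $(1,\delta)$. State $z$ moves to $y$ if it is active in the first regime, and to $o$ otherwise. With $\theta_0=1/(\gamma H)$,
$$f_\lambda(z)=\delta-(1-\theta/\theta_0)(1+\lambda),\qquad\lambda\in[-1/2,0].\tag{19}$$

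Take $\delta=0$ and any kernel within $1/(8H)$ of $p_\theta$. The gaps of $y$ and $o$ decrease strictly, with zeros in $(-3/4,-1/4)$ and $(-1/4,1/4)$. The two constant rules have $\omega>0$. The only other optimal rule is passive just at $y$, and $r=b$ on its rows. While it is optimal, $1+\lambda>0$, so the sign of $f_\lambda(z)$ is constant by Lemma III.2(b).

Every such kernel therefore gives an indexable arm. Nevertheless, (19) shows that the index jumps by at least $1/2$ at $\theta_0$. For $\gamma=0.8$, the discount factor used in [6], it equals $2\theta-1$ for $\theta<1/4$ and $4\theta-1$ for $\theta>1/4$.

*c) Robustness to rewards alone is not enough, and $\gamma=1/2$ must be excluded.* Use the same transitions, with $\gamma\ge1/2$ and $\theta<\theta_0$. The rule passive only at $y$ has $\omega$ proportional to $1-\theta/\theta_0>0$, and the other three rules also have $\omega>0$. So the arm is indexable for every reward function.

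For small $\delta>0$, however, (19) gives index $0$ at $\theta=(1-\delta)\theta_0$ and index $-1/2$ at $\theta=(1-2\delta)\theta_0$. At $\gamma=1/2$, every arm has every margin, by (16) and (F1). Hence no bound of the form (4) holds at that discount factor.

## VI. Conclusion

We determined how the guarantee for synchronous QWI degrades when the simulator is miscalibrated. For $\gamma>1/2$, MAI alone can require an accuracy exponential in the number of states. An indexability margin $\rho$ removes the dependence on the number of states. The optimal amplification factor is then asymptotic to $\sqrt2\,H^{3/2}/\rho$, as $\varepsilon\to0$, then $\rho\to0$, then $\gamma\to1$, and QWI attains it. We have not optimized the term $44/(2\gamma-1)$. Our bounds concern the indices, and the effect of miscalibration on the reward of the resulting policy is left for future work.
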